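# How Many Integer-Optimal Polytopes Does Train Scheduling Need? Matching Bounds for One Section of Track

Claude

*Autonomous unpublished manuscript*

Barah, Seifi, and Ostrowski decomposed the time-indexed train scheduling problem into about $k^N$ integer-optimal polytopes, where $N$ counts train runs and every departure window is at most $k$ travel times long. This paper determines how much better any formulation can do on one section of track, when its constraints do not depend on the profits. With at most $2^s$ inequalities, the worst-case number of binary variables is $N\log_2(k/s)\pm O(N)$. This holds when the horizon bound $T$ satisfies $T\ge Nk^{\log_2 k}$ and $c\log_2T\le s\le k\le N$, for an absolute constant $c$. The lower bound is unconditional, and it applies even to formulations that are correct only for profits that do not increase with delay.

For fixed $\varepsilon>0$ and large $N$, some instances with a polynomial horizon need $(1-3\varepsilon)N\log_2N$ binary variables in every formulation of size $2^{N^\varepsilon}$. This is nearly enough to write down the order of the trains, although a linear program of size $2^N\mathrm{poly}(N)$ describes their convex hull. We also show that with variable speeds on a line, the polytopes of the original decomposition need not be integral.

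*Key words:* Train Scheduling Problem, Integer-Optimal Polytopes, Extended Formulations, Nonnegative Rank

---

## 1. Introduction

Train scheduling combines two decisions: the order in which trains use each track, and their exact departure times. Once the order is known, linear programming finds the times. The order is usually left to branch-and-bound. A basic modeling question is how much of the order must be settled by branching, and how much can be left to a linear program of moderate size.

Szpigel (1973) branched on the order of conflicting trains. Brännlund et al. (1998) and Caprara et al. (2002) used discrete time. On one section of track, the discrete model is the time-indexed single-machine model of Sousa and Wolsey (1992). Möhring et al. (2001) review the integrality of such models when only precedence constraints remain.

Barah et al. (2019) proved that the space-time relaxation is integer-optimal when every departure window is shorter than the travel time. They then cut each window into about $k$ such pieces and branched on the pieces. For $N$ runs this gives about $k^N$ polytopes, however fine the time increments are. With a logarithmic encoding (Vielma and Nemhauser 2011), about $N\log k$ binary variables suffice. Their work leaves open whether another decomposition could be much smaller.

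Lower bounds on formulations go back to Yannakakis (1991). Rothvoss (2017) proved that the matching polytope needs linear programs of exponential size, and Braun and Pokutta (2015) treated its approximations. Avis and Tiwary (2015) studied three-dimensional matching, and Tiwary et al. (2019) studied makespan scheduling. Pelleriti and Pokutta (2026) obtained bounds exponential in the dimension for stable set and knapsack. Hildebrand et al. (2017) began the study of the number of integer variables in small formulations. Cevallos et al. (2018) proved an $\Omega(n/\log n)$ bound for matchings, cuts, and tours. Schade et al. (2023) proved an $\Omega(n/\log^2n)$ bound for stable set and knapsack.

The last two papers convert a mixed-integer formulation into one large linear program, so their method cannot give more than the logarithm of the size of the best linear program. That is not enough here. The dynamic program of Held and Karp (1962) describes all schedules of $N$ trains on one section with $O(2^NNT)$ inequalities. Such arguments therefore stop at about $N$ binary variables.

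In this paper, we show that the answer is nevertheless close to $N\log k$ when $k\le N$ is large and the size is $2^{k^{o(1)}}$. In this range the decomposition of Barah et al. is asymptotically optimal in the worst case, including the leading constant in the exponent. In the range stated in the abstract, we determine the trade-off between size and binary variables up to a constant number of bits per train.

The main step bounds the number of schedules that a single small polytope can contain. Its proof draws on three known ideas:

- the comparison of distributions with different numbers of odd edges (Rothvoss 2017);
- the partition of a family into well-spread parts (Göös et al. 2016, Kothari et al. 2017, Alweiss et al. 2021);
- Fourier analysis of a hidden matching (Gavinsky et al. 2008).

The new difficulty is that the polytope may contain an arbitrary $N^{-\Theta(N)}$ fraction of the schedules. We handle this by passing to a subset of the trains on which those schedules rarely break into independent parts.

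Section 2 describes the model. Section 3 states the results, Section 3.1 proves the upper bound, and Sections 3.2–3.4 prove the lower bound. Section 3.5 treats extensions, and Section 4 concludes. Logarithms are to base two.

## 2. The Basic Model

We consider the model of Barah et al. (2019) on one section of track. Lower bounds for this case apply to general networks as well. Table 1 lists the data.

**Table 1** The sets and parameters.

| Symbol | Description |
|---|---|
| $L$ | Set of trains, of cardinality $N\ge2$ |
| $T$ | Horizon; the periods are $0,\dots,T-1$ |
| $p_l$ | Travel time of train $l$, a positive integer |
| $W_l$ | Interval of allowed integer departure times, contained in $[0,T-p_l]$ |
| $\rho_{l,t}$ | Profit if train $l$ departs at time $t\in W_l$ |

The variable $x_{l,t}$, for $t\in W_l$, indicates that train $l$ departs at time $t$. A *schedule* is a binary vector $x$ with

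$$\sum_{t\in W_l}x_{l,t}=1\qquad\forall l\in L,\tag{1}$$

$$\sum_{l\in L}\ \sum_{t\in W_l:\ t\le\tau<t+p_l}x_{l,t}\le1\qquad\forall\tau\in\{0,\dots,T-1\}.\tag{2}$$

The objective is to maximize $\rho^\top x$. We assume that a schedule exists, so $N\le T$.

A *formulation* is a linear system in continuous variables $x,y$ and binary variables $z$. Its *size* is its number of inequalities. It may have any number of equations and continuous variables, and arbitrary real coefficients. It may depend on the travel times and windows, but not on $\rho$.

A *decomposition* of size $m$ is a finite family of polyhedra in variables $(x,y)$, also independent of $\rho$, each with at most $m$ inequalities. Its feasible set is their union. Fixing the $b$ binary variables of a formulation gives a decomposition of the same size into at most $2^b$ polyhedra.

## 3. Polyhedral Study of the Model

We use two conditions. The case $k=1$ of the first, and the second, are the conditions of Barah et al. (2019).

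**Condition 1** (window ratio $k$). $|W_l|\le kp_l$ for all $l\in L$, where $k$ is a positive integer.

**Condition 2.** For each train $l$, the profit $\rho_{l,t}$ is nonnegative and nonincreasing in $t$.

A formulation or decomposition is *integer-optimal* if, for every $\rho$ satisfying Condition 2, the maximum of $\rho^\top x$ over its feasible set is attained and equals the best profit of a schedule. It is *exact* if this holds for every $\rho$.

We recall why $k^N$ polytopes suffice. Cut each $W_l$ into at most $k$ intervals of at most $p_l$ periods, and choose one interval per train. Every remaining departure of train $l$ occupies the last period of its interval. Hence (1) defines a face of the polytope given by (2) and $x\ge0$. That polytope is integral, because (2) has an interval matrix.

Our main result is the following lower bound.

**THEOREM 1.** *Let $r\ge3$ and $4r\le k\le N$ be integers. There is an instance on one section with $N$ trains, window ratio $k$, travel times at most $k^{r-1}$, and horizon at most $Nk^{r-1}$ that has the following property. For every integer $s\ge\max\{r,\log k\}$, every integer-optimal decomposition of size at most $2^s$ contains at least $2^b$ polyhedra, where*

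$$b=N\Big(\log\frac ks-\frac2r\log k-18\Big).\tag{3}$$

*In particular, every integer-optimal formulation of size at most $2^s$ has at least $b$ binary variables.*

The division by $s$ in (3) is necessary.

**THEOREM 2.** *Consider any instance on one section with window ratio $k$, and an integer $s$ with $\log T\le s\le N$. It has an exact formulation of size $2^sT^{O(1)}$ with at most $N\log(1+k/s)+5N$ binary variables.*

Let $b^*(N,k,T,s)$ be the least number of binary variables that suffices for an integer-optimal formulation of size at most $2^s$, in the worst case over instances with $N$ trains, window ratio $k$, and horizon at most $T$.

**COROLLARY 1.** *There is an absolute constant $c$ such that, if $T\ge Nk^{\log k}$ and $s$ is an integer with $c\log T\le s\le k\le N$, then*

$$N\log\frac ks-20N\ \le\ b^*(N,k,T,s)\ \le\ N\log\frac ks+7N.$$

*Proof of Corollary 1.* Take $c$ large. Apply Theorem 1 with $r=\lceil\log k\rceil$, and Theorem 2 with $\lceil s/2\rceil$ in place of $s$. □

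**COROLLARY 2.** *Fix $0<\varepsilon<1/3$. For all sufficiently large $k$ and all $N\ge k$, there is an instance with $N$ trains, window ratio $k$, and horizon at most $Nk^{2/\varepsilon}$ for which every integer-optimal formulation of size at most $2^{k^\varepsilon}$ has at least $(1-3\varepsilon)N\log k$ binary variables.*

*Proof of Corollary 2.* Apply Theorem 1 with $r=\lceil2/\varepsilon\rceil$ and $s=\lceil k^\varepsilon\rceil$. □

### 3.1. Decomposing the Feasible Region into Larger Integer Polytopes

We branch on a partition of the trains into consecutive groups, and let a dynamic program order each group. Related combinations appear in space–time trade-offs for permutation problems (Koivisto and Parviainen 2010). The task is to describe the groups with few bits, even when travel times differ greatly.

*Proof of Theorem 2.* We may assume $k\le T$. Given a schedule, list the trains by departure time and cut the list into $G=\lceil N/s\rceil$ groups. Each group has $s$ trains, except that the last may have fewer. Partition the horizon into intervals $J_1,\dots,J_G$ so that group $\gamma$ runs inside $J_\gamma$. The cut points take $(G-1)\lceil\log T\rceil\le N$ bits.

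For train $l$, give each interval $J$ that meets $W_l$ the weight
$$\omega_{l,J}=\min\{1,|J|/(kp_l)\}.$$
At most two of these intervals are not contained in $W_l$, so by Condition 1 the weights sum to at most 3. By Kraft's inequality, the intervals have a prefix code with lengths
$$\lceil\log(3/\omega_{l,J})\rceil\le\log(1+kp_l/|J|)+3.$$

Write down the code of the interval $J(l)$ of each train. The trains of a group fit in its interval, so $\sum_lp_l/|J(l)|\le G\le2N/s$. By concavity, the whole string has length at most
$$N+N\log(1+2k/s)+3N\le N\log(1+k/s)+5N.$$
Padded with zeros, this string is the vector $z$.

The string can be decoded in time polynomial in $T$, and hence by a circuit of AND and NOT gates of size $T^{O(1)}$. The circuit accepts only if the intervals partition the horizon and the groups have the prescribed sizes. It outputs a bit $u_{\gamma,i,l}$ indicating that $l$ is the $i$th member of group $\gamma$ by index, and a bit $v_{\gamma,t}$ indicating that $t\in J_\gamma$. Give each gate a continuous variable and its usual linearization, and require acceptance. A binary $z$ then forces every gate to its correct value.

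For a group $\gamma$ of $n_\gamma$ trains, build a network with nodes $(A,t)$, where $A\subseteq\{1,\dots,n_\gamma\}$ and $0\le t\le T$. It has waiting arcs $(A,t)\to(A,t+1)$. For each $i\notin A$, $l\in L$, and $t\in W_l$, it has a travel arc
$$(A,t)\to(A\cup\{i\},t+p_l),$$
whose flow is bounded by each of $u_{\gamma,i,l}$, $v_{\gamma,t}$, and $v_{\gamma,t+p_l-1}$. Send one unit from $(\emptyset,0)$ to $(\{1,\dots,n_\gamma\},T)$ in each network. Let $x_{l,t}$ be the total flow on the travel arcs belonging to $(l,t)$.

For an accepted $z$, the feasible region is a product of path polytopes of acyclic networks. Each of its vertices gives a schedule, and every schedule arises for some $z$. The size is $2^sT^{O(1)}$. □

### 3.2. Schedules That Represent Matchings

Fix $r\ge3$ and $n\ge2$. Let $V=V_0\cup\dots\cup V_{r-1}$, where class $V_j$ is $\{(j,a):0\le a<n\}$. An *edge* contains one element of each class. A *matching* is a partition of $V$ into $n$ edges, so there are $(n!)^{r-1}$ matchings.

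For $g\in\mathbb F_2^V$ and $W\subseteq V$, write $g(W)=\sum_{v\in W}g_v$. Call $g$ *odd* if $g(V)=1$. Let $\mathrm{odd}(M,g)$ count the edges $e\in M$ with $g(e)=1$. If $g$ is odd, then $\mathrm{odd}(M,g)\ge1$ for every matching $M$.

Set
$$q=n^{r-2},\qquad p=nq,\qquad\Delta=rp+q-1.$$
A *block* has $n\Delta$ periods and one train for each element of $V$.

- Train $(0,i)$ has travel time $p$ and must depart at time $i\Delta$.
- Train $(j,a)$, for $1\le j\le r-2$, has travel time $p+an^{j-1}$.
- Train $(r-1,a)$ has travel time $p$.

The trains outside $V_0$ are *movable*, with window $[p,n\Delta-p_l]$. This window has at most $rnp$ periods, so the block has window ratio $rn$.

The fixed trains leave $n$ gaps of $(r-1)p+q-1<rp$ periods each. Every schedule therefore puts exactly $r-1$ movable trains in each gap. The $j$th train in gap $i$ departs in the *cell*
$$[\,i\Delta+jp,\ i\Delta+jp+q-1\,],$$
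which we say has class $j$. The cells are disjoint, and every schedule has exactly one departure in each.

A matching $M$ defines a *canonical* schedule of the block. For each edge $e=\{(0,i),(1,a_1),\dots,(r-1,a_{r-1})\}$ of $M$, its trains run in this order without idle time. The last of them, $(r-1,a_{r-1})$, departs at
$$i\Delta+(r-1)p+\sum_{j=1}^{r-2}a_jn^{j-1}.\tag{4}$$
The sum is at most $q-1$, so the trains fit. This train and its departure time determine $e$. Thus there is a single variable $x_e$ of the model that, on canonical schedules, equals one exactly when $e\in M$.

The full instance consists of $B$ consecutive blocks. They are followed by any number of back-to-back trains with travel time $p$ and fixed departures. A schedule is canonical if it is canonical in every block. Profits that satisfy Condition 2 can single out these schedules.

**LEMMA 1.** *For every real vector $c$ there is a profit vector $\rho$, positive and strictly decreasing on each window, with two properties:*

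(a) *$\rho^\top x-c^\top x$ is constant on canonical schedules;*

(b) *every other schedule earns less than every canonical schedule.*

*Proof of Lemma 1.* Number all cells in order of time. For a movable train $l$ and $t\in W_l$, let cell $u$ be the last one that starts no later than $t$. Put $f_l(t)=2u$ if this cell has the class of $l$, and $f_l(t)=2u+1$ otherwise. For fixed trains put $f_l=0$. Each $f_l$ is nondecreasing.

Consider a schedule with departures $t_l$. Since each cell is used once, $\sum_lf_l(t_l)$ is a constant plus the number of trains in a cell of the wrong class.

The sum $\sum_lt_l$ is the same for all canonical schedules, because the excess travel time of a train in class $j$ always delays exactly $r-1-j$ trains. A noncanonical schedule with all classes correct arises from a canonical one by inserting idle time. Its sum is therefore larger by at least one.

Now take
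$$\rho_{l,t}=A_0-A_1f_l(t)-A_2t+c_{l,t},$$
where $A_2>2\|c\|_1$, $A_1>A_2NT+2\|c\|_1$, and $A_0$ is large. □

**LEMMA 2.** *Let $\mathcal U$ be the projection onto $x$ of the feasible set of an integer-optimal formulation or decomposition.*

(a) *$\mathcal U$ contains every canonical schedule.*

(b) *For every block and every odd $g$, there is an affine function $\sigma$ that is nonnegative on $\mathcal U$ and equals $\mathrm{odd}(M,g)-1$ at each canonical schedule that uses $M$ in that block.*

*Proof of Lemma 2.* For (a), let $v$ be canonical and apply Lemma 1 with $c=v$. Then $v$ is the unique best schedule for $\rho$. Every $\rho'$ near $\rho$ also satisfies Condition 2 and has best schedule $v$. Let $x\in\mathcal U$ attain the maximum for $\rho$. Then $\rho'^\top(x-v)\le0$ for all $\rho'$ near $\rho$, with equality at $\rho$. Hence $x=v$.

For (b), apply Lemma 1 with $c^\top x=-\sum_{e:\,g(e)=1}x_e$, the sum being over the edges of the given block. Canonical schedules earn $C-\mathrm{odd}(M,g)$ for a constant $C$. No schedule earns more than $C-1$, so $\sigma(x)=C-1-\rho^\top x$ has the required properties. □

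### 3.3. The Number of Matchings in One Small Polytope

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**THEOREM 3.** *Let $r\ge3$ and $h\ge2$ be integers, let $n\le2^{rh}$, and let $\mathcal S$ be a set of matchings. Suppose that the matrix*
$$\big(\mathrm{odd}(M,g)-\tfrac78\big)_{M\in\mathcal S,\ g\text{ odd}}\tag{5}$$
*has nonnegative rank at most $2^{rh}$. Then $|\mathcal S|\le n!\,(2^{12}h)^{rn}$.*

The factor $n!$ is unavoidable. If $r-1$ of the classes are matched in a fixed way, the remaining $n!$ choices form an assignment polytope. For fixed $r$ and $h=n^{o(1)}$, the theorem says that no choice of $\mathcal S$ improves on this by more than a factor $n^{o(n)}$.

We use one standard inequality. For $Y\subseteq\mathbb F_2^U$ of density $y=|Y|/2^{|U|}$, put $\widehat Y(W)=2^{-|U|}\sum_{g\in Y}(-1)^{g(W)}$. For every real $a\ge2$,
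$$\sum_{|W|=j}\widehat Y(W)^2\le(a-1)^j\,y^{2-2/a}.\tag{6}$$
This is the $(a/(a-1),2)$-hypercontractive inequality applied to the indicator of $Y$ (O'Donnell 2014, Chapter 9). We also use Parseval's identity $\sum_W\widehat Y(W)^2=y$.

*Proof of Theorem 3.* Suppose that the bound fails. Put
$$\delta=8^{-rh},\qquad\Lambda=(2^{12}h)^r,\qquad\theta(u)=\delta^3\,u!\,\Lambda^u.$$
A subset of $V$ has *order* $u$ if it has $u$ elements in every class. A matching *splits along* $W$ if $W$ is a union of its edges. Let $\mathcal S_W$ be the set of restrictions to $W$ of the members of $\mathcal S$ that split along $W$.

Since $n!\Lambda^n<|\mathcal S|\le n!\,n^{rn}$, we have $n\ge h$ and $|\mathcal S|\ge\theta(n)$. Choose a set $U$ of least order $u\ge h$ such that $|\mathcal S_U|\ge\theta(u)$. Extending odd vectors on $U$ by zeros shows that the matrix (5) of $\mathcal S_U$ is a submatrix of the original one. Also, $(\mathcal S_U)_W\subseteq\mathcal S_W$. We may therefore replace $(V,n,\mathcal S)$ by $(U,u,\mathcal S_U)$ and assume that
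$$|\mathcal S|\ge\theta(n),\qquad|\mathcal S_W|<\theta(w)\ \text{ for every $W$ of order $w$ with }h\le w<n.\tag{7}$$

The inequality $\theta(n)\le n!\,n^{rn}$ gives $n\ge2^{12-9h/n}h$. As $n\ge h$, this yields $n\ge8h$. Substituting once more gives
$$n>1000h.\tag{8}$$

For $j\in\{1,3,5\}$, draw a pair $(M,g)$ as follows. Choose $M\in\mathcal S$ uniformly. Independently, choose a uniform $j$-element set $Z\subseteq V_0$. Then choose $g$ uniformly among the vectors for which the edges $e\in M$ with $g(e)=1$ are exactly those that meet $Z$. Write $\mathbb E_j$ for the expectation, and define
$$\Psi(f)=3\,\mathbb E_3f-\mathbb E_5f-10\,\mathbb E_1f.$$
On the matrix (5), $\Psi$ takes the value $(51-33-10)/8=1$.

We will show that, for every $X\subseteq\mathcal S$ and every set $Y$ of odd vectors,
$$\Psi(\mathbf 1_{X\times Y})\le4\delta.\tag{9}$$
This implies the theorem. Indeed, scale a nonzero rank-one term $f_1(M)f_2(g)$ of (5) so that $\max f_1=1$. Then $f_2\le n$, and
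$$f_1f_2=\int_0^1\!\!\int_0^n\mathbf 1[f_1>\alpha]\,\mathbf 1[f_2>\beta]\,d\beta\,d\alpha.$$
Thus $\Psi(f_1f_2)\le4n\delta$. Summing over the terms gives $1\le2^{rh}\cdot4n\delta\le4\cdot2^{-rh}$, a contradiction.

We prove (9) in three claims. Put $\kappa=n(2^8h)^r$. For a set $F$ of disjoint edges, let $V(F)$ be their union.

**CLAIM 1.** *The set $X$ can be partitioned into a remainder of fewer than $\delta|\mathcal S|$ matchings and parts of the following kind. All matchings in a part contain a common set $F$ of $f<h$ edges. Put $V'=V\setminus V(F)$ and $n'=n-f$. For $W\subseteq V'$ of order $w$, the fraction $P(W)$ of the part that splits along $W$ satisfies*
$$P(W)\le w^{rw}\kappa^{-w}\quad\text{if }1\le w\le h,\tag{10}$$
$$P(W)\le\delta^2\Big/\binom{n'}{w}\quad\text{if }h<w<n'-h.\tag{11}$$

To prove the claim, first note that by (8), for $0\le f\le2h$,
$$\theta(n)/\theta(n-f)\ge(\Lambda n/2)^f\ge(8^r\kappa)^f.\tag{12}$$
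Let $X'$ be the portion of $X$ not yet assigned, and suppose $|X'|\ge\delta|\mathcal S|$. Write $X'[F]=\{M\in X':F\subseteq M\}$. Among the sets of at most $2h$ edges with
$$|X'[F]|\ge\kappa^{-|F|}|X'|,$$
choose a largest one, and let $f=|F|$. The empty set qualifies. If $f\ge1$, then (7) gives
$$\kappa^{-f}\delta\,\theta(n)\le|X'[F]|<\theta(n-f).$$
By (12), $\delta<8^{-rf}$, so $f<h$. We take $X'[F]$ as the next part.

By maximality, any further set of $w$ edges, $1\le w\le h$, lies in at most a $\kappa^{-w}$ fraction of this part. A set of order $w$ has $(w!)^{r-1}\le w^{rw}$ partitions into edges. This proves (10).

By (12), the part has at least $\delta\theta(n')$ members. If $h<w<n'-h$, then by (7) at most $\theta(w)\theta(n'-w)$ of them split along $W$. The quotient is the right side of (11). Repeating the construction proves Claim 1.

Fix a part. For $\gamma\in\mathbb F_2^{V(F)}$, let $Y_\gamma=\{g'\in\mathbb F_2^{V'}:(\gamma,g')\in Y\}$, and let $y_\gamma$ be its density.

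**CLAIM 2.** *For every $\gamma$,*
$$\sum_{\emptyset\ne W\subsetneq V'}P(W)\,|\widehat{Y_\gamma}(W)|\le\frac{y_\gamma+\delta}{20}.$$

Here $P(W)=0$ unless $W$ has some order $w$. Each matching splits along exactly $\binom{n'}w$ subsets of $V'$ of order $w$, so
$$\sum_{W\text{ of order }w}P(W)=\binom{n'}w.\tag{13}$$
Let $\bar y=\max\{y_\gamma,\delta\}$. For $1\le w\le h$, (10) and (13) give
$$\sum_{W\text{ of order }w}P(W)^2\le\Big(\frac{nw^r}{\kappa}\Big)^w=\Big(\frac w{256h}\Big)^{rw}.$$
Inequality (6), with $j=rw$ and $a=2h/w$, gives
$$\sum_{W\text{ of order }w}\widehat{Y_\gamma}(W)^2\le\Big(\frac{2h}w\Big)^{rw}\delta^{-w/h}\,\bar y^2=\Big(\frac{16h}w\Big)^{rw}\bar y^2.$$
By Cauchy–Schwarz, order $w$ contributes at most $4^{-rw}\bar y\le64^{-w}\bar y$. The orders up to $h$ thus contribute at most $\bar y/63$ in total.

All vectors in $Y_\gamma$ have the same parity. Hence both $P(W)$ and $|\widehat{Y_\gamma}(W)|$ are unchanged when $W$ is replaced by $V'\setminus W$. The orders $w\ge n'-h$ therefore also contribute at most $\bar y/63$.

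Over the remaining orders, (11) and (13) give $\sum P(W)^2\le n\delta^2$. Parseval's identity gives $\sum\widehat{Y_\gamma}(W)^2\le\bar y^2/\delta$. These orders contribute at most
$$\sqrt{n\delta}\,\bar y\le2^{-rh}\bar y\le\bar y/64.$$
Since $2/63+1/64<1/20$, Claim 2 follows.

**CLAIM 3.** *If the three distributions are conditioned on $M$ lying in the fixed part, the resulting value of $\Psi(\mathbf 1_{X\times Y})$ is at most $\delta$.*

Fix $Z$ and put $A=Z\cap V(F)$. Given $M$, the restrictions $\gamma$ and $g'$ of $g$ to $V(F)$ and $V'$ are independent. The law of $\gamma$ depends only on $A$. Let $\varphi(A)\ge0$ be the mean of $y_\gamma$ under this law.

For $W\subseteq V'$, the mean of $(-1)^{g'(W)}$ is $(-1)^{|W\cap Z|}$ if $M$ splits along $W$, and zero otherwise. Fourier inversion, averaged over $M$ in the part, gives
$$\Pr(g'\in Y_\gamma\mid Z,\gamma)=\sum_{W\subseteq V'}(-1)^{|W\cap Z|}P(W)\,\widehat{Y_\gamma}(W).$$
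The term $W=\emptyset$ equals $y_\gamma$. So does the term $W=V'$, because every vector in $Y_\gamma$ has parity $1+|A|\equiv|Z\cap V'|\pmod 2$. By Claim 2,
$$1.95\,\varphi(A)-\frac\delta{20}\le\Pr(g\in Y\mid Z)\le2.05\,\varphi(A)+\frac\delta{20}.\tag{14}$$

Let $\pi_j(A)$ be the probability that $Z\cap V(F)=A$ when $|Z|=j$. For every $A\subseteq V_0\cap V(F)$,
$$3.2\,\pi_3(A)\le\pi_5(A)+10\,\pi_1(A).\tag{15}$$
There are four cases.

- If $A=\emptyset$, then $\pi_3(A)\le\pi_1(A)$.
- If $|A|=1$, then $\pi_3(A)\le3/n=3\pi_1(A)$.
- If $|A|\in\{2,3\}$, a 5-set is at least $10/3$ times as likely as a 3-set to contain $A$. Given that it does, its other elements avoid $V(F)$ with probability at least $1-3f/n\ge0.997$, by (8).
- If $|A|>3$, then $\pi_3(A)=0$.

By (14), the conditional value of $\Psi$ is at most
$$\sum_A\varphi(A)\Big[6.15\,\pi_3(A)-1.95\big(\pi_5(A)+10\pi_1(A)\big)\Big]+\frac{14\delta}{20}.$$
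Each bracket is nonpositive by (15), since $1.95\cdot3.2>6.15$. This proves Claim 3.

The matching $M$ is uniform under all three distributions. The parts therefore contribute at most $\delta$ to $\Psi(\mathbf 1_{X\times Y})$ in total, and the remainder contributes at most $3\delta$. This proves (9) and the theorem. □

### 3.4. Counting the Polytopes

*Proof of Theorem 1.* Put $B=\lceil N/k\rceil$ and $n=\lfloor N/(Br)\rfloor$. Then $n\ge2$ and $k/(4r)\le n\le k/r$. Use the instance of Section 3.2 with $B$ blocks and $N-Brn<Br$ additional fixed trains. It has window ratio $k$. Its travel times are at most $2p\le k^{r-1}$, and its horizon is at most $2Np\le Nk^{r-1}$.

Let $h=\lceil(s+1)/r\rceil$. Then $2\le h\le2s/r$, and both $n$ and $2^s+1$ are at most $2^{rh}$.

Let $Q$ be any polyhedron with at most $2^s$ inequalities on which every function $\sigma$ of Lemma 2 is at least $-1/8$. Every polyhedron of the decomposition has this property. We show that the projection of $Q$ contains at most a $2^{-b}$ fraction of the canonical schedules. By Lemma 2(a), this proves the theorem.

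We may assume that $Q$ is nonempty. Fix a block, and let $\mathcal S$ be the set of matchings used in that block by canonical schedules in the projection of $Q$. For each $M\in\mathcal S$, choose a corresponding point of $Q$.

By Farkas' lemma, each function $\sigma+1/8$ agrees on $Q$ with a nonnegative constant plus a nonnegative combination of the slacks of $Q$. Evaluating at the chosen points, as in Yannakakis (1991), shows that (5) has nonnegative rank at most $2^s+1$. Theorem 3 now bounds $|\mathcal S|$.

This applies to every block. The fraction of canonical schedules in the projection of $Q$ is therefore at most $2^{-Brn\beta}$, where
$$\beta=\frac1{rn}\log\frac{(n!)^{r-2}}{(2^{12}h)^{rn}}.$$
Using $n!\ge(n/e)^n$ and $n/h\ge k/(8s)$, we obtain
$$\beta\ge\log\frac nh-\frac2r\log n-14\ge\log\frac ks-\frac2r\log k-17.$$
If $\beta\le0$, then $b<0$ and there is nothing to prove. Otherwise, since $\beta\le\log n\le n$,
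$$Brn\beta\ge(N-Br)\beta\ge N\beta-N\ge b.\qquad\square$$

### 3.5. Extensions to the Model

*Finer Time Increments:*

The decomposition of Barah et al. (2019) does not grow when time is refined. The best possible decomposition does. Consider instances with window ratio $k\le N$, travel times of at most $\bar p$ periods, and horizon at most $N\bar p$. Put $\mu=\min\{k,\bar p\}$. Suppose that $s\ge c\log(N\bar p)$ for a large constant $c$, and that $\mu\ge(2^{19}s)^{12}$. Then the worst-case number of binary variables at size $2^s$ is $\Theta(N\log\mu)$.

For the lower bound, apply Theorem 1 with $r=3$ and $\lfloor\sqrt\mu\rfloor$ in place of $k$. It gives at least
$$N\big(\tfrac16\log\mu-\log s-19\big)\ge\tfrac1{12}N\log\mu$$
binary variables.

For the upper bound, $O(N\log k)$ is known. Alternatively, let $z$ list, in a self-delimiting code, the lengths of the $N$ occupied intervals and of the gaps before them. These numbers sum to at most $N\bar p$, so $O(N\log\bar p)$ bits suffice. After decoding as in Section 3.1, it remains to assign trains to intervals of the right length. This is a bipartite matching problem.

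*General Integer Variables:*

If $z$ may take arbitrary integer values, a weaker bound remains. The proof uses residue classes in the spirit of Dadush et al. (2023).

**COROLLARY 3.** *For the instance and parameters of Theorem 1, every integer-optimal formulation of size at most $2^s$ with $D$ unrestricted integer variables satisfies $D\log(9k(D+1))\ge b$.*

*Proof of Corollary 3.* The proof of Lemma 2 applies unchanged. Choose a feasible point above each canonical schedule. Sort these points by the residue of $z$ modulo $\nu=9n(D+1)$. For one class, let $H$ be the affine hull of its $z$-vectors, and let $Q$ be the linear relaxation restricted to $z\in H$. By Section 3.4, it suffices to show that $\sigma\ge-1/8$ on $Q$, since then $\nu^D\ge2^b$.

Choose points $v_0,\dots,v_j$ of the class, with $j\le D$, whose $z$-vectors form an affine basis of $H$. For $u\in Q$, write $z(u)=\sum\lambda_iz(v_i)$ with $\sum\lambda_i=1$. Put $\alpha=1/(9n)$.

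Round each $(1-\alpha)\lambda_i$ up to a multiple of $1/\nu$. The sum increases by less than $\alpha$, so we can raise the first number further until the sum is one. Let $\eta_i\ge0$ be the increases, which sum to $\alpha$.

The vectors $z(v_i)$ are congruent modulo $\nu$. Hence $(1-\alpha)u+\sum\eta_iv_i$ has an integer $z$-vector and is feasible. It follows that $0\le(1-\alpha)\sigma(u)+\alpha(n-1)$, and so $\sigma(u)\ge-1/8$. □

With $k=N$ and the parameters of Corollary 2, this gives $D\ge(1/2-2\varepsilon)N$ for large $N$.

*Headway Constraints:*

Trains with the same speed and direction, separated by a common headway $p$, satisfy (2) with all $p_l=p$. For *exact* decompositions, Theorem 1 holds even in this case, with $k^r$ in place of $k^{r-1}$.

In Section 3.2, take $q=n^{r-1}$ and $p_l=p=nq$ for all trains. In a canonical schedule, let all movable trains of an edge depart at the same offset $\sum_{j=1}^{r-1}a_jn^{j-1}$ within their cells. One variable again identifies each edge.

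Heavily penalize a departure of a movable train $(j,a)$ unless it lies in a cell of class $j$, at an offset whose $j$th base-$n$ digit is $a$. Offsets cannot decrease along a gap. Among the unpenalized schedules, the total offset of class $r-1$ minus that of class 1 is therefore nonnegative, and it is zero exactly for canonical schedules. Penalizing this difference as well proves Lemma 1 without monotonicity. For exact decompositions, the rest of the proof is unchanged.

*Dropping Trains:*

Theorem 1 also holds if (1) is relaxed to an inequality. For large $A_0$ in Lemma 1, a solution that drops a train earns less than every canonical schedule, so Lemma 2 remains valid.

*Variable-Speed Trains:*

With variable speeds, each run has one variable for every allowed pair of departure and arrival times. Barah et al. (2019) suggested that the polytope might be integral whenever all these arcs of a run share a period. This fails, and additional branching that is independent of the time increment cannot repair it. The proof uses a grid construction of a familiar type (compare Aboulker et al. 2019).

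**THEOREM 4.** *For integers $w\ge2$ and $\ell\ge1$, put $R=4^\ell$. There is a variable-speed instance with $w$ trains on a line of $2w+1$ stations and horizon $O(w^2R)$, in which the arcs of each run share a period, such that every exact decomposition into $K$ polyhedra of size $m$ has $K(m+1)\ge R^{w/4}$.*

*Proof of Theorem 4.* Train $l\in\{1,\dots,w\}$ visits station $i-l$ at stage $i=0,\dots,w+1$. There is no required dwell. Its arrival time $a_{l,i}$ and departure time $d_{l,i}$ lie in a window of $R$ periods starting at
$$R\Big((w+2)i+\Big\lfloor\frac{l+(i\bmod2)}2\Big\rfloor\Big).$$
Allow all arcs between consecutive windows. All windows of a stage precede those of the next, so the arcs of each run share a period.

The constraints are $a_{l,i}\le d_{l,i}$ and $a_{l,i}\le d_{l+1,i}$ for $1\le i\le w$. The second is automatic unless $l\equiv i\pmod2$. In that case, trains $l$ and $l+1$ have the same window, and we call them a *pair*. Pass to the face on which the first constraint is tight for every train and the second is tight for every pair.

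At each stage from 1 to $w$, each pair or unpaired train now has a single offset in its window. Read it as two $\ell$-bit words $(\alpha,\beta)$. In a pair, the first train arrives with $\alpha$ and leaves with $\beta$, and the second does the reverse. An unpaired train arrives and leaves with $\alpha$. Pass to a smaller face by setting to zero every arc between these stages on which the word changes.

On this face, the $w$ initial words are arbitrary. They undergo $w$ alternating rounds of adjacent exchanges, which reverse their order, so every two of them meet in a pair. Each product of two of the $w\ell$ bits is thus a function of one offset, and hence is linear in the arc variables.

The face therefore projects onto the correlation polytope $\mathrm{conv}\{\xi\xi^\top:\xi\in\{0,1\}^{w\ell}\}$. Every extended formulation of that polytope has at least $1.5^{w\ell}\ge R^{w/4}$ inequalities (Kaibel and Weltge 2015). An exact decomposition gives an extended formulation of the convex hull of schedules, and hence of this projection, with at most $K(m+1)$ inequalities (Balas 1998). □

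For fixed $w$, the space-time relaxation has size $O(R^2)$. It is therefore not integral when $w>8$ and $R$ is large. More generally, one cannot have both a number of polytopes independent of $R$ and size $O(R^a)$ with an exponent $a$ independent of $w$.

## 4. Conclusion

On one section of track, in the range of Corollary 1, formulations of size $2^s$ need $N\log(k/s)\pm O(N)$ binary variables in the worst case. Saving $j$ further bits per train requires multiplying the logarithm of the size by about $2^j$. When the window ratio $k\le N$ is large and the size is $2^{k^{o(1)}}$, branching on departure windows is asymptotically the best possible use of binary variables.

Two cases remain open here. For unrestricted integer variables, Corollary 3 leaves a logarithmic gap. For networks with many sections and a small window ratio, Theorem 1 gives no information, and the optimal number of binary variables is not determined.
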